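# State Compression of Markov Processes under a Cheeger Condition: Optimal Rates and a Trace Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bottlenecks make a Markov process harder to learn from one trajectory. For a chain with $p$ states, rank $r$ and Cheeger constant $\Phi$, the guarantee of Zhang and Wang needs at least order $rp/\Phi^2$ transitions. We determine how far it can be improved. Over irreducible chains of rank at most $r$ with $\Phi\ge\phi$, where $p\ge3$, $2\le r\le p$ and $\phi\le1/4$, the minimax $\ell_1$ risk for the frequency matrix from $n$ transitions has order $\min\{1,\sqrt{r(p+1/\phi)/n}\}$. We also find the minimax rate for the transition matrix when rows are weighted by their stationary probabilities. Our estimator is not known to be computationally efficient. The main tool is a lower bound on the Laplacian eigenvalues of every finite connected weighted graph: $\sum_{k=2}^{l}\gamma_k^{-1}\le Cl/(\Phi\sqrt{\gamma_{l+1}})$. The improved Cheeger inequality of Kwok, Lau, Lee, Oveis Gharan and Trevisan gives this bound for the first term alone. We construct chains showing that the new inequality is sharp up to constants.

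## 1 Introduction

State compression seeks a small model of a large stochastic system from observed transitions. Two things limit its accuracy. A model of rank $r$ on $p$ states has about $rp$ unknown parameters, and a single trajectory may cross the bottlenecks of the state space only rarely.

Zhang and Wang [18] measure bottlenecks by the Cheeger constant $\Phi$. Their Corollary 1 bounds the $\ell_1$ error of a spectral estimator of the frequency matrix by

$$
C\sqrt{\frac{rp}{n}\cdot p\mu_{\max}\cdot\frac{\log^2 n}{\Phi^2}}, \tag{1}
$$

where $\mu_{\max}$ is the largest stationary probability. Their lower bound has order $\sqrt{rp/n}$ and does not involve $\Phi$. The square in (1) is the square in Cheeger's inequality, which is sharp, so one might expect it to be necessary. We show that the true cost of bottlenecks is an additive $r/\Phi$ in the sample size, and we prove a matching lower bound.

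### 1.1 Motivating Examples

The error of a long-run frequency estimate is controlled by the sum of the relaxation times of the chain. Consider this sum for three chains on about $r$ meta-states.

- *Weakly connected communities.* Each community is left with probability about $\Phi$ per step, for a uniformly chosen one. There are $r-1$ relaxation times of order $1/\Phi$, with sum of order $r/\Phi$.

- *A ring of zones.* Simple random walk on an $r$-cycle has $\Phi\asymp1/r$, and its longest relaxation time has order $1/\Phi^2$. The $k$-th has order $r^2/k^2$, so the sum again has order $r/\Phi$.

- *A hub with long corridors.* Join $k$ paths of length $r/k$ at one end. Then $\Phi\asymp k/r$, and about $k$ relaxation times have order $1/\Phi^2$. Their sum has order $r/\Phi$ once more.

In these examples, a mode that attains the square in Cheeger's inequality uses up about $1/\Phi$ units of rank. We prove that every chain obeys this budget.

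### 1.2 Related Work

After [18], Zhu, Li, Wang and Zhang [19] analyzed likelihood methods for low-rank chains in Kullback–Leibler and Frobenius loss. Chai and Fan [4] treated low-rank-plus-sparse chains, with bounds that retain a mixing-time factor. Unstructured chains are studied in [16] and, under a different loss that needs no mixing assumption, in [20]. For independent pairs, Jain and Orlitsky [7] learn a low-rank distribution efficiently from nearly $rp$ samples. We know of no earlier minimax rate in terms of rank and Cheeger constant.

The closest spectral result is due to Kwok, Lau, Lee, Oveis Gharan and Trevisan [10]. Their Theorem 1.1 gives $1/\gamma_2\le Cl/(\Phi\sqrt{\gamma_l})$. Their Corollary 1.3(ii) also bounds higher eigenvalues, and summing those bounds gives our Theorem 3 with an extra factor $\log^3l$. Remark 4 explains why no eigenvalue-by-eigenvalue bound of this kind can remove every logarithm. Bounds in the opposite direction, from small conductance to a large Kemeny constant, appear in [1].

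Our proofs borrow several ideas. The two-forest formula for effective resistance [5] gives the case $l=p$ of Theorem 3 at once, and we claim no novelty for that case. We also use a resolvent form of the graph-power reduction of Kwok and Lau [9], radii modeled on those of Mettu and Plaxton [13], and mildly expanding subsets as in Alev, Anari, Lau and Oveis Gharan [2]. The estimator follows Yatracos [17], and the variance bound uses the forward–backward martingales of Lyons and Zheng [12].

### 1.3 Scope of This Paper

We consider finite irreducible chains, which may be nonreversible or periodic. Our results are the following.

1. We give matching upper and lower bounds for estimating the frequency matrix, and the transition matrix in stationary-weighted loss, under rank and Cheeger constraints. The bounds contain no logarithm and assume nothing about the stationary distribution.

2. We extend the improved Cheeger inequality from the longest relaxation time to the sum of the $l-1$ longest, losing only a universal constant.

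3. We construct chains showing that this inequality and Cheeger's are, up to constants, the only limits on how small the low eigenvalues can be.

**Outline** Section 2 gives the estimator and the minimax rates. Section 3 states the trace inequality and the examples. Section 4 proves the theorems, using lemmas collected in Section 5.

**Notation and Preliminaries** Let $\mathbf P$ be an irreducible transition matrix on $[p]=\{1,\dots,p\}$, with stationary distribution $\mu$ and frequency matrix $\mathbf F=\operatorname{diag}(\mu)\mathbf P$. Write $\|\cdot\|_1$ for the entrywise $\ell_1$ norm, $|\cdot|$ for the Euclidean or Frobenius norm, and $x\wedge y$ for the minimum. The letters $C,c$ denote positive universal constants that may change between occurrences.

Put $w_{ij}=(\mathbf F_{ij}+\mathbf F_{ji})/2$ and $w(A,B)=\sum_{i\in A,j\in B}w_{ij}$. By stationarity, $w(A,A^c)=\sum_{i\in A,j\notin A}\mathbf F_{ij}$. The Cheeger constant is

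$$
\Phi=\min_{\emptyset\ne A\subsetneq[p]}\frac{w(A,A^c)}{\mu(A)\wedge\mu(A^c)}\le1 .
$$

For scalar or vector-valued $f$ on $[p]$, set

$$
\|f\|^2=\sum_i\mu_i|f_i|^2,\qquad \mathcal E(f)=\frac12\sum_{i,j}w_{ij}|f_i-f_j|^2 .
$$

Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\mu)$ and $\mathbf P^*$ the adjoint of $\mathbf P$. The Laplacian $\mathbf L=\mathbf I-(\mathbf P+\mathbf P^*)/2$ satisfies $\langle f,\mathbf Lf\rangle=\mathcal E(f)$. Its eigenvalues are $0=\gamma_1<\gamma_2\le\dots\le\gamma_p\le2$, with orthonormal eigenfunctions $v_1=1,v_2,\dots,v_p$. We set $\gamma_k=2$ for $k>p$, and write

$$
K=\sum_{k=2}^p\frac1{\gamma_k}.
$$

For a reversible chain, $K$ is Kemeny's constant. Cheeger's inequality states that $\gamma_2\ge\Phi^2/2$ [11].

## 2 Low-Rank Estimation under a Cheeger Condition

### 2.1 A Minimum-Distance Method

Given $X_0,\dots,X_n$, define

$$
\tilde{\mathbf F}_{ij}=\frac1n\sum_{t=1}^n1_{\{X_{t-1}=i,\,X_t=j\}},\qquad \tilde\mu_i=\sum_j\tilde{\mathbf F}_{ij}.
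$$

Let $\mathcal A$ consist of the sets $\{(i,j):\mathbf M_{ij}>0\}$ with $\operatorname{rank}(\mathbf M)\le2r$. It defines a norm $\|\mathbf M\|_{\mathcal A}=\max_{A\in\mathcal A}|\sum_{(i,j)\in A}\mathbf M_{ij}|$. Take

$$
\hat{\mathbf G}\in\operatorname*{arg\,min}_{\operatorname{rank}(\mathbf G)\le r}\|\tilde{\mathbf F}-\mathbf G\|_{\mathcal A},\qquad \hat{\mathbf F}=(\hat{\mathbf G})_+ .
$$

Obtain $\hat{\mathbf P}$ by normalizing the rows of $\hat{\mathbf F}$, replacing any zero row by the uniform distribution. The method uses $r$ but not $\Phi$.

### 2.2 Optimal Recovery of Frequency and Transition Matrices

**Theorem 1 (Upper Bound).** *Let $\mathbf P$ be irreducible, let $2\le r\le p$ and $n\ge1$, and let the initial distribution be arbitrary. If $\operatorname{rank}(\mathbf P)\le r$, then*

$$
\mathbb E\|\hat{\mathbf F}-\mathbf F\|_1\le C\left(\sqrt{\frac{rp}{n}}+\sqrt{\frac{r}{n\Phi}}\right), \tag{2}
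$$

$$
\mathbb E\sum_i\mu_i\|\hat{\mathbf P}_{i\cdot}-\mathbf P_{i\cdot}\|_1\le C\left(\sqrt{\frac{rp}{n}}+\frac{r}{n\Phi}\right). \tag{3}
$$

*Without the rank assumption, the two risks are at most $C(\Delta_r+\sqrt{rp/n}+\sqrt{K_r/n})$ and $C(\Delta_r+\sqrt{rp/n}+K_r/n)$, respectively, where*

$$
\Delta_r=\min_{\operatorname{rank}(\mathbf G)\le r}\|\mathbf F-\mathbf G\|_1,\qquad K_r=\frac{r}{\Phi\sqrt{\gamma_{r+1}}}+\frac{p}{\gamma_{r+1}} .
$$

**Remark 1.** The proof does not use a mixing time. Without laziness, $\Phi$ and $\mu$ do not control the mixing time: a two-state chain that almost always switches has $\Phi$ near one and mixes arbitrarily slowly. Theorem 1 covers such chains.

Let $\mathcal P_{p,r,\phi}$ be the class of irreducible transition matrices on $[p]$ with rank at most $r$ and $\Phi\ge\phi$.

**Theorem 2 (Lower Bound).** *Let $p\ge3$, $2\le r\le p$, $0<\phi\le1/4$ and $n\ge1$. Even if $X_0\sim\mu$,*

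$$
\inf_{\hat{\mathbf F}}\sup_{\mathcal P_{p,r,\phi}}\mathbb E\|\hat{\mathbf F}-\mathbf F\|_1\ge c\left\{\left(\sqrt{\frac{rp}{n}}+\sqrt{\frac{r}{n\phi}}\right)\wedge1\right\},
$$

$$
\inf_{\hat{\mathbf P}}\sup_{\mathcal P_{p,r,\phi}}\mathbb E\sum_i\mu_i\|\hat{\mathbf P}_{i\cdot}-\mathbf P_{i\cdot}\|_1\ge c\left\{\left(\sqrt{\frac{rp}{n}}+\frac{r}{n\phi}\right)\wedge1\right\}.
$$

*The first bound still holds if we also require $1/(4p)\le\mu_i\le3/p$ for all $i$.*

A fixed guess has loss at most two, so Theorems 1 and 2 determine both minimax risks up to constants.

**Remark 2.** For small $\varepsilon$, estimating $\mathbf F$ to accuracy $\varepsilon$ over $\mathcal P_{p,r,\phi}$ takes order $r(p+1/\phi)/\varepsilon^2$ transitions. Bottlenecks therefore do not affect the rate while $\phi\ge1/p$. At $\phi=1/p$, the bound (1) asks for at least $p^2$ times as many transitions as are needed, up to a constant.

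**Remark 3.** We do not know how to compute $\hat{\mathbf G}$ efficiently, and we do not claim (2) or (3) for the spectral estimator of [18]. Dividing (3) by $p\min_i\mu_i$ bounds the unweighted average row error used there. Our lower bound for $\mathbf P$ concerns the weighted loss.

## 3 Optimal Bounds on the Relaxation Times

### 3.1 A Trace Form of Cheeger's Inequality

**Theorem 3 (Trace Inequality).** *For every irreducible chain on $[p]$ and every $2\le l\le p$,*

$$
\sum_{k=2}^{l}\frac1{\gamma_k}\le\frac{C\,l}{\Phi\sqrt{\gamma_{l+1}}}. \tag{4}
$$

Equivalently, the harmonic mean of $\gamma_2,\dots,\gamma_l$ is at least $c\,\Phi\sqrt{\gamma_{l+1}}$. No rank assumption or eigenvalue gap is needed. The theorem applies to any finite connected weighted graph through its random walk.

**Corollary 1.** *If $\mathbf P$ is irreducible with rank at most $r$, where $2\le r\le p$, then $\gamma_{r+1}\ge1$ and $K\le Cr/\Phi+p$.*

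Indeed, $\mathcal E(f)=\|f\|^2$ on the kernel of $\mathbf P$, which has codimension at most $r$. The Courant–Fischer theorem gives $\gamma_{r+1}\ge1$, and (4) with $l=r$ gives the rest.

### 3.2 Chains with Prescribed Slow Modes

The next theorem realizes, up to constants, any list of upper bounds on the eigenvalues that Cheeger's inequality and (4) allow.

**Theorem 4 (Sharpness).** *Let $l\ge2$ and $\phi,\gamma\in(0,1]$. Suppose that*

$$
\phi^2\le\theta_2\le\dots\le\theta_l,\qquad \sum_{k=2}^l\frac1{\theta_k}\le\frac{l}{\phi\sqrt\gamma}.
$$

*Then there is a finite irreducible reversible chain with*

$$
\Phi\ge\phi/3,\qquad \gamma_k\le\theta_k\quad(2\le k\le l),\qquad \gamma_{3l+2}\ge\gamma/8 .
$$

*If $\gamma=1$, it has at most $3l+1$ states, and hence rank at most $3l+1$.*

**Remark 4.** Suppose $\phi\le\sqrt\gamma/l$ and fix $2\le k\le l$. Take $\theta_2=\dots=\theta_k=2k\phi\sqrt\gamma/l$, and set the remaining values equal to 2. The resulting chain has $1/\gamma_k\ge l/(2k\phi\sqrt\gamma)$. Summing the best possible bounds for the individual eigenvalues thus gives at least order $l\log l/(\phi\sqrt\gamma)$. Theorem 3 shows that one chain cannot be extremal at all of these scales.

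## 4 Proofs of Main Results

### 4.1 Proof of Theorem 1

Put $\mathbf H=\operatorname{diag}(\tilde\mu)\mathbf P$. Let $\mathbf G$ attain $\Delta_r$, and set $e_i=\|\mathbf G_{i\cdot}-\mathbf F_{i\cdot}\|_1/\mu_i$. We have $e_i\le1$, since otherwise replacing row $i$ by zero would improve $\mathbf G$. The matrix $\mathbf G'=\operatorname{diag}(\tilde\mu_i/\mu_i)\mathbf G$ has rank at most $r$. By Lemma 2,

$$
\mathbb E\|\mathbf G'-\mathbf H\|_1=\mathbb E\sum_i\tilde\mu_ie_i\le\Delta_r+2K/n .
$$

Every matrix satisfies $\|\mathbf M\|_{\mathcal A}\le\|\mathbf M\|_1$, and a matrix of rank at most $2r$ satisfies $\|\mathbf M\|_1\le2\|\mathbf M\|_{\mathcal A}$. The definition of $\hat{\mathbf G}$ therefore gives

$$
\|\hat{\mathbf G}-\mathbf G'\|_1\le4\|\tilde{\mathbf F}-\mathbf G'\|_{\mathcal A}\le4\|\tilde{\mathbf F}-\mathbf H\|_{\mathcal A}+4\|\mathbf G'-\mathbf H\|_1 .
$$

Taking positive parts cannot increase the distance to $\mathbf H\ge0$. Lemma 1 now yields

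$$
\mathbb E\|\hat{\mathbf F}-\mathbf H\|_1\le C\big(\Delta_r+\sqrt{rp/n}+(K/n)\wedge1\big), \tag{5}
$$

where we also used $\|\mathbf G'-\mathbf H\|_1\le1$.

Since $\|\mathbf H-\mathbf F\|_1=\|\tilde\mu-\mu\|_1$, Lemma 2 and (5) bound the first risk by $C(\Delta_r+\sqrt{rp/n}+\sqrt{K/n})$.

For the second risk, let $d_i=\|\hat{\mathbf P}_{i\cdot}-\mathbf P_{i\cdot}\|_1\le2$. Then

$$
\tilde\mu_id_i\le\big|\tilde\mu_i-\|\hat{\mathbf F}_{i\cdot}\|_1\big|+\|\hat{\mathbf F}_{i\cdot}-\mathbf H_{i\cdot}\|_1\le2\|\hat{\mathbf F}_{i\cdot}-\mathbf H_{i\cdot}\|_1 .
$$

Hence $\sum_i\mu_id_i\le4\|\hat{\mathbf F}-\mathbf H\|_1+2\sum_i(\mu_i-2\tilde\mu_i)_+$. By (5) and Lemma 2, its expectation is at most $C(\Delta_r+\sqrt{rp/n}+K/n)$.

Theorem 3 gives $K\le CK_r$, which proves the general bounds. If the rank is at most $r$, then $\Delta_r=0$ and $K\le Cr/\Phi+p$. The term $p/n$ in the second risk is at most $\sqrt{rp/n}$ when $n\ge p$, and (3) is trivial when $n<p$. This proves (2) and (3). □

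### 4.2 Proof of Theorem 2

We use Assouad's lemma [14] in the following form. Let models be indexed by $\xi\in\{\pm1\}^M$. Suppose the loss dominates $\sum_a\ell_a(\cdot,\xi_a)$, where $\ell_a\ge0$ and $\ell_a(\cdot,1)+\ell_a(\cdot,-1)\ge d_0$. If changing one sign moves the law of the data by at most $1/2$ in total variation, then the minimax risk is at least $Md_0/4$. By Pinsker's inequality, Kullback–Leibler divergence at most $1/2$ suffices.

Every chain below satisfies $\mathbf P_{ij}\ge2\phi\mu_j$. This gives $w(A,A^c)\ge2\phi\mu(A)\mu(A^c)$, so $\Phi\ge\phi$.

*The term $\sqrt{rp/n}$.* We adapt the construction of [18]. Put $q=\lfloor p/2\rfloor$, $s=(r-1)\wedge q\ge r/3$ and $b=\lfloor q/s\rfloor$. For $a\le q$, let $x_a\in\mathbb R^p$ have entries $1,-1$ at positions $2a-1,2a$ and zeros elsewhere. Let $y_1,\dots,y_s$ be sums of disjoint groups of $b$ of these vectors. For $0<t\le1/2$, define

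$$
\mathbf P^\xi=\frac1p\Big(1_p1_p^\top+t\sum_{a\le q,\,k\le s}\xi_{ak}\,x_ay_k^\top\Big).
$$

This matrix is doubly stochastic, has rank at most $r$, and has entries at least $1/(2p)$. Since $\mu$ is uniform, the two estimation problems coincide.

Each sign controls its own $4b$ entries of $\mathbf F$, and flipping it changes each by $2t/p^2$. Bounding each row divergence by its $\chi^2$ divergence shows that neighboring path laws have divergence at most $32nbt^2/p^2$. Take $t^2=\frac14\wedge\frac{p^2}{64nb}$. With $M=qs$ and $d_0=8bt/p^2$, both risks are at least $t/9\ge c(\sqrt{rp/n}\wedge1)$.

*Block chains.* Given a positive distribution $\mu$ and a partition of $[p]$, let $B(i)$ be the block containing $i$, and set

$$
\mathbf P_{ij}=2\phi\mu_j+(1-2\phi)\frac{\mu_j1_{\{j\in B(i)\}}}{\mu(B(i))}. \tag{6}
$$

This chain is reversible with respect to $\mu$, and its rank is at most the number of blocks. At each step it makes a fresh draw from $\mu$ with probability $2\phi$, and otherwise redraws within its block. Counting $X_0$, the expected number of fresh draws is $N=1+2n\phi$.

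*The term $\sqrt{r/(n\phi)}$.* Put $s=\lfloor r/2\rfloor$, and use $2s$ blocks whose sizes differ by at most one. Give blocks $2a-1$ and $2a$ the masses $(1\pm t\xi_a)/(2s)$, spread uniformly, where $t\le1/2$. Then $1/(4p)\le\mu_i\le3/p$.

Reveal the times of the fresh draws. Only those draws carry information about $\xi$, so neighboring path laws have divergence at most $8Nt^2/s$. Take $t^2=\frac14\wedge\frac{s}{16N}$. Let $\ell_a$ be the absolute error in the total mass of the rows of $\mathbf F$ in block $2a-1$. Then $d_0=t/s$, and the risk is at least $t/4\ge c(\sqrt{r/(n\phi)}\wedge1)$.

*The term $r/(n\phi)$.* Put $s=(r-1)\wedge\lfloor(p-1)/2\rfloor\ge r/4$ and $\alpha=1/(2\max\{s,N\})$. Use $s$ blocks of two states, and give the states of block $a$ the masses $\alpha(2\pm\xi_a)/4$. The other states form one block and share the remaining mass equally.

Two chains that differ only in $\xi_a$ can be coupled to agree until block $a$ is entered. That event has probability at most $N\alpha\le1/2$. For the first state $i$ of block $a$, we have $\mu_i\ge\alpha/4$, and flipping $\xi_a$ changes $\mathbf P_{ii}$ by at least $1/4$. Take $\ell_a=(\alpha/4)|\hat{\mathbf P}_{ii}-\mathbf P_{ii}|$. The weighted risk is at least $s\alpha/64\ge c\{(r/(n\phi))\wedge1\}$.

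For each loss, the larger of its two lower bounds proves the theorem. □

### 4.3 Proof of Theorem 3

We attach auxiliary vertices to selected sets of states and study effective resistances between them. These resistances are small along a typical transition, and large on average between independent states. Since resistance is a positive combination of cuts, some cut must be sparse.

*Step 1: reduction.* Let $\gamma=\gamma_{l+1}$ and $\mathbf Q=\gamma(\gamma\mathbf I+\mathbf L)^{-1}$. By Lemma 3, $\mathbf Q$ is an irreducible reversible chain with Cheeger constant at least $\Phi/(37\sqrt\gamma)$. Its Laplacian eigenvalues are $\gamma_k/(\gamma+\gamma_k)$. These are at most $\gamma_k/\gamma$, and are at least $1/2$ for $k>l$. It therefore suffices to prove the following statement and apply it to $\mathbf Q$:

$$
\gamma_{l+1}\ge\tfrac12\quad\Longrightarrow\quad\kappa:=\sum_{k=2}^l\gamma_k^{-1}\le Cl/\Phi . \tag{7}
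$$

Assume from now on that $\gamma_{l+1}\ge1/2$.

*Step 2: embeddings and radii.* Define $g,u:[p]\to\mathbb R^{l-1}$ by

$$
g_i=\big(v_k(i)/\sqrt{\gamma_k}\big)_{k=2}^l,\qquad u_i=\sqrt{l/\kappa}\,\big(v_k(i)/\gamma_k\big)_{k=2}^l .
$$

Then, for every $\zeta\in\mathbb R^{l-1}$,

$$
\|g\|^2=\kappa,\qquad\mathcal E(g)=l-1,\qquad\mathcal E(u)=l,\qquad\mathcal E(\zeta\cdot g)=|\zeta|^2. \tag{8}
$$

For nonempty $W\subseteq[p]$, let $f_W$ be the $\mu$-weighted average of $f$ on $W$, and let $\operatorname{Var}_W(f)$ be the corresponding average of $|f-f_W|^2$. Set

$$
\rho(W)=\max\left\{\max_{i,j\in W}|g_i-g_j|,\ \ \mu(W)^{-1/2},\ \ \Big(\frac{\operatorname{Var}_W(u)}{\mu(W)}\Big)^{1/4}\right\},
$$

$$
\delta_i=\min_{W\ne\emptyset}\big\{\rho(W)+|g_i-g_W|\big\}. \tag{9}
$$

The main estimate, proved in Lemma 4, is

$$
\|\delta\|^2\le Cl. \tag{10}
$$

*Step 3: selecting sets.* List all nonempty sets in nondecreasing order of $\rho$. Keep $W$ if $|g_W-g_{W'}|>3\rho(W)$ for every previously kept $W'$. Denote the kept sets by $W_a$, and put $\rho_a=\rho(W_a)$ and $y_a=g_{W_a}$.

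The kept sets are disjoint, since a common state would give $|y_a-y_b|\le\rho_a+\rho_b$. A minimizer in (9) is either kept or excluded by an earlier set. So each state $i$ has an index $a(i)$ with

$$
\rho_{a(i)}\le\delta_i,\qquad|g_i-y_{a(i)}|\le3\delta_i. \tag{11}
$$

Moreover, $\rho_b\le2\delta_i$ for every $i\in W_b$. Otherwise $W_{a(i)}$ would precede $W_b$, while $|y_b-y_{a(i)}|\le\rho_b+3\delta_i<3\rho_b$. Consequently,

$$
\sum_a\rho_a^2\,\mu(W_a)\le4\|\delta\|^2\le Cl. \tag{12}
$$

*Step 4: an upper bound on resistance.* View the $w_{ij}$ as conductances. For each kept set, add a vertex $a$ joined to each $i\in W_a$ with conductance $\mu_i/(\rho_a^2\mu(W_a))$. A potential with values $f$ on the states and $z$ on the new vertices has energy

$$
\mathcal D(f,z)=\mathcal E(f)+\sum_a\rho_a^{-2}\big\{\operatorname{Var}_{W_a}(f)+(f_{W_a}-z_a)^2\big\}.
$$

The effective resistance between new vertices is $R_{ab}=\sup\{(z_a-z_b)^2:\mathcal D(f,z)\le1\}$.

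Suppose $\mathcal D(f,z)\le1$. Then $|z_a-f_{W_a}|\le\rho_a$. Write $f=\text{constant}+\zeta\cdot g+f^\perp$, with $f^\perp$ orthogonal to $v_1,\dots,v_l$. Since $\mathcal E(f)\le1$, we have $|\zeta|\le1$ and $\|f^\perp\|^2\le2$. The latter gives $|f^\perp_{W_a}|\le\sqrt{2/\mu(W_a)}\le2\rho_a$. Hence

$$
\sqrt{R_{ab}}\le|y_a-y_b|+3(\rho_a+\rho_b).
$$

Put $d_{ij}=R_{a(i)a(j)}$. By (11), $\sqrt{d_{ij}}\le|g_i-g_j|+6(\delta_i+\delta_j)$. Thus (8) and (10) give $\sum_{i,j}w_{ij}d_{ij}\le Cl$.

Give each forest of the enlarged network the product of its conductances as weight. By the all-minors matrix-tree theorem [5], $R_{ab}$ is the total weight of the two-component spanning forests separating $a$ from $b$, divided by the total weight of the spanning trees. Each such forest splits the vertices in two. Therefore

$$
d_{ij}=\sum_{A\subseteq[p]}c_A\,|1_A(i)-1_A(j)|\qquad\text{for some }c_A\ge0 .
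$$

Applying $\mu(A)\mu(A^c)\le w(A,A^c)/\Phi$ to each term, we obtain

$$
D:=\frac12\sum_{i,j}\mu_i\mu_jd_{ij}\le\frac1{2\Phi}\sum_{i,j}w_{ij}d_{ij}\le\frac{Cl}{\Phi}. \tag{13}
$$

*Step 5: a lower bound on resistance.* Potentials modulo constants form a Hilbert space with squared norm $\mathcal D$. Let $\mathcal T$ send $(f,z)$ to the function $i\mapsto z_{a(i)}$, centered to have $\mu$-mean zero. For an orthonormal basis $(f^s,z^s)$ we have $R_{ab}=\sum_s(z^s_a-z^s_b)^2$. So the squared Hilbert–Schmidt norm of $\mathcal T$, as a map into $L^2(\mu)$, equals $D$.

For $2\le k\le l$, let $\xi_k$ be the potential given by coordinate $k$ of $u$ on the states, and by its average over $W_a$ at the vertex $a$. The definition of $\rho$ and (12) give

$$
\sum_k\mathcal D(\xi_k)=l+\sum_a\rho_a^{-2}\operatorname{Var}_{W_a}(u)\le l+\sum_a\rho_a^2\mu(W_a)\le Cl .
$$

The $v_k$ are orthonormal, so $\sum_k\mathcal D(\mathcal T^*v_k)\le D$. By Cauchy–Schwarz, $\sum_k\langle\mathcal T\xi_k,v_k\rangle\le\sqrt{ClD}$. On the other hand, (8) and (11) give

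$$
\sum_k\langle\mathcal T\xi_k,v_k\rangle=\sqrt{l/\kappa}\sum_i\mu_i\,y_{a(i)}\cdot g_i\ge\sqrt l\,\big(\sqrt\kappa-3\|\delta\|\big).
$$

Hence $\sqrt\kappa\le3\|\delta\|+\sqrt{CD}$. Together with (10), (13) and $\Phi\le1$, this proves (7). □

### 4.4 Proof of Theorem 4

Put $\theta_1=\theta_2$. Join $l$ paths at a common center, where path $k$ has $n_k=\lceil\phi/\theta_k\rceil$ edges of weight $\phi$. At each outer end add a loop of weight $1-\phi$, so that the end has weighted degree one. Consider the random walk on this graph. We use unnormalized weights, which changes neither $\Phi$ nor any Rayleigh quotient.

Apart from the center, path $k$ has total degree $1+2\phi(n_k-1)\le1+2\phi^2/\theta_k\le3$. A set avoiding the center has a boundary edge in each path that it meets. One side of every cut avoids the center, so $\Phi\ge\phi/3$.

Let $f_k$ rise linearly from zero to one along path $k$, and vanish elsewhere. It has squared norm at least one and energy $\phi/n_k\le\theta_k$. These functions are orthogonal for both the norm and the energy. Testing on the span of $f_1,\dots,f_k$ gives $\gamma_k\le\theta_k$.

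Let $b=\lceil\gamma^{-1/2}\rceil$. Mark the center, the outer ends, and every $b$-th vertex of each path. The number of marks is

$$
1+\sum_{k=1}^l\Big\lceil\frac{\phi}{b\theta_k}\Big\rceil\le1+l+\phi\sqrt\gamma\sum_{k=1}^l\frac1{\theta_k}\le3l+1 .
$$

Suppose $f$ vanishes at every mark. On a segment between consecutive marks, Cauchy–Schwarz bounds each $\phi f_i^2$ by $b$ times the energy of the segment. There are fewer than $b$ interior vertices, each of degree $2\phi$. So the Rayleigh quotient of $f$ is at least $1/(2b^2)\ge\gamma/8$, and $\gamma_{3l+2}\ge\gamma/8$. When $\gamma=1$, every vertex is marked. □

## 5 Technical Lemmas

The first lemma controls the noise in the transitions, regardless of how often each state is visited.

**Lemma 1.** *For every transition matrix and initial distribution, $\mathbb E\|\tilde{\mathbf F}-\operatorname{diag}(\tilde\mu)\mathbf P\|_{\mathcal A}\le C\sqrt{rp/n}$.*

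**Proof of Lemma 1.** The left side is at most one, so assume $n\ge p$. As in [3], take independent $Y_{ik}\sim\mathbf P_{i\cdot}$, and let the $k$-th departure from $i$ go to $Y_{ik}$. With $N_i=n\tilde\mu_i$, the deviation on a set $A\in\mathcal A$ is $1/n$ times

$$
Z(A,N)=\sum_i\sum_{k\le N_i}\big\{1_A(i,Y_{ik})-\mathbb E1_A(i,Y_{ik})\big\}.
$$

Let $b=\lceil n/p\rceil$. The integers $q_i=\lceil N_i/b\rceil$ sum to at most $2p$, and there are at most $\binom{3p}{p}\le8^p$ such vectors. For each fixed $q$, let $Z_q$ be the maximum of $|Z(A,N)|$ over all $A\in\mathcal A$ and all integers $0\le N_i\le bq_i$. It depends on at most $4n$ independent points $(i,k,Y_{ik})$.

The entries of a matrix of rank at most $2r$ are quadratic polynomials in $4rp$ variables. By Warren's theorem [15], any $m\ge4rp$ entries have at most $(Cm/(rp))^{4rp}$ positivity patterns. Hence $\mathcal A$ has VC dimension at most $Crp$. The sets $\{(i,k,y):k\le N_i\}$ have VC dimension at most $p$. So the intersections that index $Z_q$ have VC dimension at most $Crp$.

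For a class of VC dimension $V$ and $m$ independent points, symmetrization and chaining bound the expected maximal centered count by $C\sqrt{Vm}$ [6, Chapters 3–4]. That argument does not need identical distributions. Thus $\mathbb EZ_q\le C\sqrt{rpn}$.

Changing one point changes $Z_q$ by at most one, so $Z_q-\mathbb EZ_q$ is sub-Gaussian with variance proxy $n$. Therefore $\mathbb E\max_qZ_q\le C\sqrt{rpn}+\sqrt{2np\log8}$, which proves the lemma. □

The next lemma controls the visit frequencies through $K$.

**Lemma 2.** *For every irreducible chain and initial distribution,*

$$
\mathbb E\|\tilde\mu-\mu\|_1\le C\sqrt{K/n},\qquad\mathbb E\sum_i(\mu_i-2\tilde\mu_i)_+\le12K/n,\qquad\|\mathbb E\tilde\mu-\mu\|_1\le2K/n .
$$

**Proof of Lemma 2.** First let the chain be stationary, and call its empirical distribution $\mu'$. Fix $k\ge2$, put $h=v_k/\gamma_k$, and define

$$
D_t=h(X_t)-\mathbf Ph(X_{t-1}),\qquad D_t^*=h(X_{t-1})-\mathbf P^*h(X_t).
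$$

These are forward and backward martingale differences, respectively. Since $2v_k=(\mathbf I-\mathbf P)h+(\mathbf I-\mathbf P^*)h$,

$$
2\sum_{t=0}^{n-1}v_k(X_t)=\sum_{t=1}^n(D_t+D_t^*)+(\mathbf I-\mathbf P^*)h(X_0)-(\mathbf I-\mathbf P^*)h(X_n).
$$

Each $D_t$, each $D_t^*$ and each boundary term has second moment at most $\mathbb E(h(X_1)-h(X_0))^2=2/\gamma_k$. Hence $\mathbb E(\sum_i\mu'_iv_k(i))^2\le8/(n\gamma_k)$. By Parseval's identity,

$$
\mathbb E\sum_i\frac{(\mu'_i-\mu_i)^2}{\mu_i}\le\frac{8K}{n}.
$$

Cauchy–Schwarz gives $\mathbb E\|\mu'-\mu\|_1\le\sqrt{8K/n}$. Since $(\mu_i-2\mu'_i)_+\le(\mu'_i-\mu_i)^2/\mu_i$, we also have $\mathbb E\sum_i(\mu_i-2\mu'_i)_+\le8K/n$. Finally, $\mathbb E\mu'=\mu$.

For an arbitrary start, let $T\ge0$ be the hitting time of an independent state drawn from $\mu$. The chain after time $T$ is stationary. By the random target identity [8], $\mathbb ET$ is the trace of $(\mathbf I-\mathbf P)^{-1}$ on mean-zero functions. For mean-zero $h$ and $f=(\mathbf I-\mathbf P)h$,

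$$
\mathcal E(h)=\langle f,h\rangle\le\langle f,\mathbf L^{-1}f\rangle^{1/2}\,\mathcal E(h)^{1/2}.
$$

Thus $\langle f,(\mathbf I-\mathbf P)^{-1}f\rangle\le\langle f,\mathbf L^{-1}f\rangle$, and so $\mathbb ET\le K$.

Let $\mu'$ now be the empirical distribution of $X_T,\dots,X_{T+n-1}$. Then $\mathbb E\|\tilde\mu-\mu'\|_1\le2\{(K/n)\wedge1\}$, and all three bounds follow from the stationary case. □

The following lemma justifies the change of time scale in Section 4.3.

**Lemma 3.** *If $\gamma_2\le\gamma\le2$, then $\mathbf Q=\gamma(\gamma\mathbf I+\mathbf L)^{-1}$ is an irreducible transition matrix, reversible with respect to $\mu$, with Cheeger constant at least $\Phi/(37\sqrt\gamma)$.*

**Proof of Lemma 3.** The matrix $\mathbf Q$ is a geometric mixture of the powers of $(\mathbf P+\mathbf P^*)/2$, which gives the first claims. Fix $A$ with $0<\mu(A)\le1/2$. Put $h=\mathbf Q1_A$ and $q=\langle1_A,(\mathbf I-\mathbf Q)1_A\rangle$. Expanding in eigenfunctions shows that

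$$
q=\|1_A-h\|^2+\mathcal E(h)/\gamma .
$$

The set $B=\{|h-1_A|\ge1/3\}$ therefore has mass at most $9q$. For $1/3<t<2/3$, the set $\{h>t\}$ agrees with $A$ outside $B$. Let $\bar h$ be $h$ clipped to $[1/3,2/3]$. Integrating the definition of $\Phi$ over these level sets gives

$$
\frac\Phi3\big(\mu(A)-9q\big)\le\frac12\sum_{i,j}w_{ij}|\bar h_i-\bar h_j| .
$$

Pairs meeting $B$ contribute at most $\sqrt{\mu(B)\mathcal E(h)}\le3\sqrt\gamma\,q$. Every other pair satisfies $|\bar h_i-\bar h_j|\le3(h_i-h_j)^2$, so these pairs contribute at most $3\gamma q\le5\sqrt\gamma\,q$. Hence $\mu(A)\le(9+24\sqrt\gamma/\Phi)q$. Cheeger's inequality gives $\Phi\le\sqrt{2\gamma}$, so $\mu(A)\le37\sqrt\gamma\,q/\Phi$. □

The last lemma is the step that avoids a logarithmic loss in Theorem 3.

**Lemma 4.** *If $\gamma_{l+1}\ge1/2$, the function $\delta$ defined in (9) satisfies $\|\delta\|^2\le Cl$.*

**Proof of Lemma 4.** Let $\Pi$ be the orthogonal projection onto the span of $v_1,\dots,v_l$. Its kernel $\pi_{ij}=\sum_{k\le l}v_k(i)v_k(j)$ satisfies $\sum_j\mu_j\pi_{ij}^2=\pi_{ii}$. The hypothesis gives, for scalar or vector-valued $f$,

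$$
\|f\|^2\le\|\Pi f\|^2+2\mathcal E(f). \tag{14}
$$

Define a measure on the states by

$$
\sigma_i=\mu_i\pi_{ii}+\sum_jw_{ij}\big(|g_i-g_j|^2+|u_i-u_j|^2\big).
$$

By (8), its total mass is at most $5l$. Fix $\varepsilon=1/2560$, and let $\eta\in(0,1/32]$ be a small universal constant, to be chosen. The constants $C$ in Steps 1–5 do not depend on $\eta$. We will show that

$$
\tfrac12\|\delta\|^2\le3\sqrt l\,\|\delta\|/\varepsilon+4l/\eta, \tag{15}
$$

which implies the lemma. Suppose that (15) fails.

*Step 1: a level set of $\delta$.* Let $U_s=\{i:s<\delta_i^2\le2s\}$. Since $|\delta_i-\delta_j|\le|g_i-g_j|$, we have $\mathcal E(\delta)\le l$. Integrating over $s>0$ gives

$$
\int\mu(U_s)\,ds=\tfrac12\|\delta\|^2,\qquad\int\sigma(U_s)\frac{ds}{s}\le5l\log2\le4l,
$$

$$
\int w(U_s,U_s^c)\,ds\le\frac34\sum_{i,j}w_{ij}|\delta_i^2-\delta_j^2|\le3\sqrt l\,\|\delta\| .
$$

So there is an $s>0$ with $\beta(U_s)<m(U_s)$, where

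$$
m=s\mu,\qquad\beta(A)=s\,w(A,A^c)/\varepsilon+\sigma(A)/\eta .
$$

In particular, $U_s$ is nonempty. Fix this $s$.

*Step 2: a mildly expanding subset.* Let $\psi(x)=x\wedge x^{3/4}$. Choose an inclusion-minimal nonempty $W\subseteq U_s$ satisfying $\beta(W)\le m(W)+\psi(m(W))$. With $S=m(W)$, we have

$$
s\,w(W,W^c)\le2\varepsilon S,\qquad\sigma(W)\le2\eta S. \tag{16}
$$

Cauchy–Schwarz gives $\|\Pi1_W\|^2\le\mu(W)\sigma(W)$. Applying (14) to $1_W$ then yields $1\le\sigma(W)+4\varepsilon$. Therefore

$$
S\ge1/(4\eta)\ge8. \tag{17}
$$

Let $A\subset W$ have $0<x=m(A)\le S/2$. Both $A$ and $W\setminus A$ violate the condition defining $W$. Adding these two violations and subtracting the condition for $W$ gives

$$
2s\,w(A,W\setminus A)/\varepsilon>\psi(x)+\psi(S-x)-\psi(S).
$$

Since $S-x\ge S/2\ge\max\{1,x\}$, we have $\psi(S)-\psi(S-x)\le\frac34x(S/2)^{-1/4}\le\frac34\psi(x)$. Thus

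$$
s\,w(A,W\setminus A)\ge\varepsilon\,\psi(m(A))/8. \tag{18}
$$

*Step 3: two inequalities on $W$.* Write $\mathcal E_W(f)=\frac s2\sum_{i,j\in W}w_{ij}|f_i-f_j|^2$. Let $h\ge0$ on $W$ satisfy $m\{h>0\}\le S/2$. For $q\in\{2,3\}$, integrate (18) over the level sets of $h^q$ and apply Cauchy–Schwarz. This gives

$$
\int_0^\infty\psi\big(m\{h^q>t\}\big)\,dt\le Cs\sum_{i,j\in W}w_{ij}|h_i^q-h_j^q|\le C\Big(\mathcal E_W(h)\sum_{i\in W}m_ih_i^{2q-2}\Big)^{1/2}.
$$

For $q=2$, the bound $\psi(x)\ge S^{-1/4}x$ on $[0,S]$ yields $\sum m_ih_i^2\le C\sqrt S\,\mathcal E_W(h)$.

For $q=3$, suppose also that $h\le1$ and $\mathcal E_W(h)\le1$, and put $J=\sum m_ih_i^4$. We have $\psi(x)\ge x^{3/4}-1$. Minkowski's inequality in $L^{4/3}(m)$, applied to $h^3=\int_0^11_{\{h^3>t\}}dt$, then bounds the left side below by $J^{3/4}-1$. Hence $J^{3/4}-1\le CJ^{1/2}$, and $J\le C$.

Now let $f$ be a scalar function with $m$-median $f_0$ on $W$. Apply the first estimate to the positive and negative parts of $f-f_0$. Since the mean minimizes squared error,

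$$
\sum_{i\in W}m_i|f_i-f_W|^2\le\sum_{i\in W}m_i|f_i-f_0|^2\le C\sqrt S\,\mathcal E_W(f). \tag{19}
$$

The outer inequality extends to vector-valued $f$ by summing over coordinates.

If $f$ is scalar and $\mathcal E_W(f)\le1$, then (19) and Jensen's inequality give $S|f_W-f_0|^4\le C$. Apply the second estimate to the two parts of $f-f_0$, truncated at one. Combining these bounds,

$$
\sum_{i\in W}m_i\big(|f_i-f_W|\wedge1\big)^4\le C. \tag{20}
$$

*Step 4: concentration of $g$ on $W$.* For $i\in W$, put

$$
x_i=(g_i-g_W)/\sqrt s,\qquad\hat x_i=x_i/\max\{1,|x_i|\},\qquad Z_i=\hat x_i\hat x_i^\top ,
$$

and set $Z_i=0$ outside $W$. By (8), $\mathcal E_W(\zeta\cdot x)\le1$ whenever $|\zeta|\le1$. Also $|\hat x_i\cdot\hat x_j|\le|x_i\cdot\hat x_j|\wedge1$. Applying (20) in each direction $\hat x_j$ gives

$$
\sum_{i,j\in W}m_im_j(\hat x_i\cdot\hat x_j)^4\le CS .
$$

Since $\sum_{i,j\in W}\mu_i\mu_j\pi_{ij}^2\le\sigma(W)$, Cauchy–Schwarz and (16) yield

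$$
s\|\Pi Z\|^2=s\sum_{i,j\in W}\mu_i\mu_j\pi_{ij}(\hat x_i\cdot\hat x_j)^2\le\sqrt{\sigma(W)\cdot CS}\le C\sqrt\eta\,S .
$$

We have $|Z_i|\le1$ everywhere, and $|Z_i-Z_j|\le2|x_i-x_j|$ on $W$. Moreover, $\mathcal E_W(x)\le\sigma(W)/2$. So by (16),

$$
s\,\mathcal E(Z)\le s\,w(W,W^c)+4\mathcal E_W(x)\le(2\varepsilon+4\eta)S .
$$

Applying (14) to $Z$, and taking $\eta$ small enough, we obtain

$$
\sum_{i\in W}m_i|\hat x_i|^4\le(4\varepsilon+8\eta+C\sqrt\eta)S\le5\varepsilon S .
$$

By Markov's inequality, the set $W'=\{i\in W:|x_i|\le1/4\}$ satisfies $m(W')\ge S-1280\varepsilon S=S/2$.

*Step 5: the contradiction.* The diameter of $g$ on $W'$ is at most $\sqrt s/2$. By (17), $\mu(W')^{-1}\le2s/S\le s/4$. Finally, $\mathcal E_W(u)\le s\sigma(W)/2\le sS$, so (19) gives

$$
\frac{\operatorname{Var}_{W'}(u)}{\mu(W')}\le\frac{4s^2}{S^2}\sum_{i\in W}\mu_i|u_i-u_W|^2\le\frac{Cs^2}{\sqrt S}\le\frac{s^2}{16}.
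$$

The last inequality follows from (17) when $\eta$ is small enough. Thus $\rho(W')\le\sqrt s/2$, and every $i\in W'$ has $\delta_i\le2\rho(W')\le\sqrt s$. But $W'$ is a nonempty subset of $U_s$, on which $\delta_i>\sqrt s$. This contradiction proves (15), and hence the lemma. □
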